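# Hidden Convexity of Wasserstein GANs with ReLU Discriminators: Exact Convex Programs, Saddle Points, and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein GANs (WGANs) are trained by solving a non-convex, non-concave game. For two-layer networks, Sahiner et al. (2022) reduced this game to convex optimization when the discriminator has linear or quadratic activation. For ReLU discriminators in dimension above one, they obtained only a game with coupled constraints. We show that the ReLU problem is governed by a finite convex program in every dimension, and we solve that program in polynomial time for data of fixed rank. When the generator is penalized by the sum of its output norms, the program is exact and the game has a saddle point, once the sample size and widths exceed explicit bounds. Under the squared Frobenius penalty of Sahiner et al., the program gives the max–min value exactly and the min–max value up to a factor tending to one. With $n_r$ real and $n_f$ generated samples in three dimensions, this factor is $1+O(n_r/n_f)$, and we prove that achieving $1+c\,n_r/n_f$ is NP-hard for some $c>0$. For linear and quadratic discriminators, we remove the rank restriction on the noise and reduce the generator width.

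## 1 Introduction

A generative adversarial network trains a generator $G$ against a discriminator $D$ (Goodfellow et al., 2014). Its objective $F$ defines two values,
$$p^*=\inf_G\sup_D F(G,D)\ \ge\ \sup_D\inf_G F(G,D)=d^*.$$
A saddle point exists when these agree and both are attained. For WGANs (Arjovsky et al., 2017) with neural network players, we would like to know when this happens and whether an optimal generator can be computed.

Sahiner et al. (2022, Theorem 2.1) studied two-layer ReLU generators with penalty $\|G\|_F^2$ and width at least $n_fd_r+1$, where $d_r$ is the data dimension. For linear and quadratic discriminators they found convex reformulations, solvable in polynomial time for noise of fixed rank. For ReLU discriminators they found a game with bilinear constraints coupling the two players. They gave no polynomial-time algorithm for it and left the existence of saddle points open.

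We strengthen all three cases of their theorem, as summarized in Table 1.

**Table 1.** Two-layer ReLU generators with penalty $\|G\|_F^2$.

| Discriminator | Sahiner et al. (2022) | This paper |
|---|---|---|
| Linear | polynomial time for fixed noise rank; width $n_fd_r+1$ | any noise rank; width at most $n_f$ |
| Quadratic | polynomial time for fixed noise rank; width $n_fd_r+1$ | any noise rank; optimal width, at most $d_r$ |
| ReLU | game with coupled constraints | convex program for $d^*$; saddle point criterion; polynomial-time approximation of $p^*$ for fixed data rank |

**Contributions.**

- We give a finite convex program for ReLU discriminators in any dimension. It is exact for the sum-of-norms penalty and solvable in polynomial time for data of fixed rank.
- We construct optimal discriminators of finite width and determine when saddle points exist.
- For the Frobenius penalty in dimension three, we show that the best polynomial-time approximation ratio is $1+\Theta(n_r/n_f)$, unless P = NP.
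- We solve the linear and quadratic cases in closed form for arbitrary noise.

### 1.1 Related Work

The closest work is Sahiner et al. (2022), whose model we keep. They also treat one-dimensional data with a biased ReLU discriminator. Our networks are bias-free, as in their main theorem. Grouping vectors by activation pattern, which we use repeatedly, comes from convex reformulations of supervised networks (Pilanci & Ergen, 2020).

Population WGANs have been solved in the linear-Gaussian case (Feizi et al., 2020) and for simple one-dimensional generators (Huang et al., 2025). Arora et al. (2017) construct approximate pure equilibria using enlarged networks, while Farnia & Ozdaglar (2020) show that exact equilibria can fail to exist. That duality gaps of separable problems shrink with the number of summands goes back to Aubin & Ekeland (1976). Their setting has finitely many constraints, whereas ours has a continuum.

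Bach (2017) observed that optimizing one ReLU neuron computes a Hausdorff distance between zonotopes. Torres (2024) gives a local method for the non-convex problem of fitting a zonotope in this distance. Guibas et al. (2003) approximate the shortest zonotope enclosing a point set, in time polynomial in $1/\varepsilon$ in fixed dimension. Our problem has two-sided constraints, and our running time is polynomial in $\log(1/\varepsilon)$. We recover primal solutions from cutting planes as in Nemirovski et al. (2010). Our rounding adapts the partitioning and sampling ideas of zonoid approximation (Bourgain & Lindenstrauss, 1988; Matoušek, 1996).

Norm maximization over zonotopes is hard when the dimension grows (Bodlaender et al., 1990; Das et al., 2026), but easy in dimension three, where our lower bound holds. Froese & Hertrich (2023) prove fixed-dimension hardness for the different problem of supervised training.

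### 1.2 Preliminaries

Let $X\in\mathbb R^{n_r\times d_r}$ and $Z\in\mathbb R^{n_f\times d_f}$ be nonzero data and noise matrices. The generator has $m_g$ neurons and outputs $G=(ZW_1)_+W_2$. The discriminator is $D(x)=\sum_{k=1}^{m_d}v_k\sigma(u_k^\top x)$, with $m_d\ge1$ and $\|u_k\|\le1$. Vector norms are Euclidean unless marked otherwise. For $\beta>0$ and a penalty $\mathcal R$, the objective is
$$F(G,D)=\sum_iD(x_i)-\sum_jD(g_j)+\mathcal R(G)-\beta\|v\|_1, \tag{1}$$
where $x_i,g_j$ are the rows of $X,G$. Maximizing over $v$ gives (Sahiner et al., 2022, Lemma 3.1)
$$p^*=\inf_{W_1,W_2}\mathcal R(G)\quad\text{s.t.}\quad\max_{\|u\|\le1}\big|\mathbf 1^\top\sigma(Xu)-\mathbf 1^\top\sigma(Gu)\big|\le\beta. \tag{2}$$
We call $Z$ *generic* if its rows are nonzero and pairwise non-parallel. This holds almost surely for Gaussian noise with $d_f\ge2$. Algorithms take rational input.

**Zonotopes.** For a matrix $A$ with rows $a_j$, set
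$$\ell(A)=\sum_j\|a_j\|,\qquad h_A(u)=\sum_j(a_j^\top u)_+,\qquad \operatorname{zon}(A)=\sum_j[0,a_j].$$
Then $h_A$ is the support function of $\operatorname{zon}(A)$. Let $E$ be the row space of $X$, let $r=\dim E$, and let $q_1,\dots,q_P$ be the vertices of $\operatorname{zon}(X)$. Let $K$ be the set of points within distance $\beta$ of $\operatorname{zon}(X)$.

A matrix $G$, with any number of rows, is *feasible* if $|h_G(u)-h_X(u)|\le\beta\|u\|$ for all $u$. This is the ReLU constraint in (2), and it is equivalent to
$$\operatorname{zon}(G)\subseteq K\qquad\text{and}\qquad\operatorname{dist}(q_s,\operatorname{zon}(G))\le\beta\quad\forall s\in[P]. \tag{3}$$
Projecting the rows onto $E$ preserves feasibility and does not increase $\ell$. *Splitting* a row into nonnegative multiples that sum to it changes neither $\ell$ nor $h$. *Merging* rows into their sum increases neither.

**Hyperplane arrangements.** Any $n\ge1$ linear hyperplanes cut $E$ into at most $2n^{r-1}$ open cells (Cover, 1965). For fixed $r$, the cells can be listed in polynomial time. If $A$ has rows in $E$, the vertices of $\operatorname{zon}(A)$ are the sums $\sum_{j:a_j^\top u>0}a_j$, with $u$ ranging over the cells cut out by the nonzero rows. Hence $P\le2n_r^{r-1}$.

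Projection onto a zonotope is a convex quadratic program, solvable exactly in polynomial time (Kozlov et al., 1979). So for rows in $E$ and fixed $r$, each condition in (3) can be tested in polynomial time. We write
$$N=2\big((r+1)P\big)^{r-1},$$
which is polynomial in $n_r$ for fixed $r$. All proofs are in the Appendix.

## 2 Overview of Main Results

Let $\Gamma$ have one row $\gamma_T\in E$ for each subset $T\subseteq[P]$, and write $A_s\Gamma=\sum_{T\ni s}\gamma_T$. Our convex program is
$$L=\min_\Gamma\ \ell(\Gamma)\quad\text{s.t.}\quad\operatorname{zon}(\Gamma)\subseteq K,\qquad\|q_s-A_s\Gamma\|\le\beta\quad\forall s\in[P]. \tag{4}$$
The first constraint says that every subset sum of the rows lies in $K$. Thus (4) is a finite second-order cone program depending only on $X$ and $\beta$.

Define
$$\Delta=n_r+1+\lceil3\sqrt r\,\rceil\kappa,\qquad \kappa=\begin{cases}C\lceil\log_2N\rceil,&r\le3,\\ 8\big\lceil\sqrt{\min(N,n_f)}\,\big\rceil,&r>3,\end{cases}$$
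where $C$ is a sufficiently large absolute integer constant.

**Theorem 2.1.** *Let the discriminator have ReLU activation, let $Z$ be generic, and let $m_g\ge n_f$.*

*(a) If $\mathcal R(G)=\ell(G)$ and $n_f\ge N$, then $p^*=L$. If also $m_d\ge N$, the game (1) has a saddle point.*

*(b) If $\mathcal R(G)=\|G\|_F^2$ and $m_d\ge N$, then $d^*=L^2/n_f$ for every $n_f$. A saddle point exists if and only if some feasible matrix has $n_f$ rows, all of norm $L/n_f$.*

*(c) If $\mathcal R(G)=\|G\|_F^2$ and $n_f>\Delta$, then*
$$\frac{L^2}{n_f}\le p^*\le\Big(1-\frac{\Delta}{n_f}\Big)^{-2}\frac{L^2}{n_f}. \tag{5}$$

*For fixed $r$, one can compute generator weights that are exactly feasible and whose objective is at most $1+\varepsilon$ times the value in (a), or the upper bound in (c). The time is polynomial in the input size and $\log(1/\varepsilon)$. The algorithm is deterministic, except in (c) with $r>3$, where it is always correct and takes expected polynomial time.*

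Genericity ensures that every matrix $G$ is a possible output, a property that the proof of Sahiner et al. uses tacitly. The rank of $Z$ is unrestricted.

For $n_f\ge2\Delta$, the factor in (5) is at most $1+6\Delta/n_f$. When $r\le3$ we have $\Delta=O(n_r)$, so the factor is $1+O(n_r/n_f)$. The next theorem shows that this order is optimal.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Consider ReLU discriminators with $\mathcal R(G)=\|G\|_F^2$, $d_r=3$, $\beta=1$, generic noise with $d_f=2$, and $m_g\ge n_f$. For any fixed positive integers $a,b$, it is NP-hard to approximate $p^*$ within a factor $1+c\,n_r/n_f$ on instances with $n_f=b\,n_r^a$. If $n_f$ is unrestricted, deciding whether $p^*<\infty$ is also NP-hard.*

Consequently, unless P = NP, the coupled game of Sahiner et al. cannot be solved in polynomial time even when both ranks are fixed. The last sentence of the theorem shows that Theorem 2.1(a) needs some lower bound on $n_f$.

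The algorithms also need a restriction on $r$. Indeed, $p^*=0$ exactly when $\max_s\|q_s\|\le\beta$. Computing this maximum is NP-hard when $r$ is part of the input (Bodlaender et al., 1990), and W[1]-hard in $r$ (Das et al., 2026).

For the other two activations, no rank restriction is needed. Let $\mathcal S=\operatorname{span}\{(Zw)_+:w\in\mathbb R^{d_f}\}$ and $\rho=\dim\mathcal S\le n_f$.

**Theorem 2.3.** *Let $\mathcal R(G)=\|G\|_F^2$, and let $Z\neq0$ be arbitrary.*

*(a) For linear activation and $m_g\ge\rho$, we have $p^*=(\|X^\top\mathbf 1\|-\beta)_+^2/\|\pi\|^2$, where $\pi$ is the projection of $\mathbf 1$ onto $\mathcal S$.*

*(b) For quadratic activation, let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $X^\top X$ exceeding $\beta$. Then $p^*<\infty$ if and only if $k\le\min(m_g,\rho)$, and in that case $p^*=\sum_{i\le k}(\lambda_i-\beta)$.*

*Optimal weights are computable to any precision in time polynomial in all dimensions.*

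## 3 ReLU Discriminator Duality

### 3.1 Optimal Generators Need Only Finitely Many Modes

Only the second condition in (3) is non-convex in $G$. It asks that each $q_s$ be close to some weighted sum of the rows. After splitting, the weights can be taken in $\{0,1\}$, and each row can be labelled by the set of vertices it serves. This gives (4).

**Lemma 3.1.** *$L$ is the minimum of $\ell(G)$ over all feasible $G$, with any number of rows. Moreover, some $\Gamma^X$ with at most $n_r$ nonzero rows satisfies $\operatorname{zon}(\Gamma^X)\subseteq\operatorname{zon}(X)$, $\ell(\Gamma^X)\le\ell(X)$, and $A_s\Gamma^X=q_s$ for all $s$.*

**Lemma 3.2.** *Any feasible matrix with rows in $E$ can be merged into a feasible matrix with at most $N$ rows. For fixed $r$, this takes polynomial time.*

### 3.2 Dual Variables Select Few Patterns

Program (4) is too large to write down, but each choice of dual variables involves only a few of its rows. Let $\Omega=\{\Gamma:\operatorname{zon}(\Gamma)\subseteq K\}$, a compact convex set. For $Y\in\mathbb R^{P\times d_r}$ with rows $y_s$, put $y_T=\sum_{s\in T}y_s$ and
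$$\mathcal L(\Gamma,Y)=\sum_T\big(\|\gamma_T\|-y_T^\top\gamma_T\big)+\sum_s\big(y_s^\top q_s-\beta\|y_s\|\big).$$
Consider the cells cut in $E$ by those hyperplanes $y_s^\perp$ that do not contain $E$. Each cell has a pattern $\{s:y_s^\top g>0\}$, constant for $g$ in the cell. Let $\mathcal T(Y)$ be the set of these patterns, so that $|\mathcal T(Y)|\le2P^{r-1}$.

**Lemma 3.3.** *For every $Y$, we have $\min_{\Gamma\in\Omega}\mathcal L(\Gamma,Y)\le L$. Some minimizer has $\gamma_T=0$ for all $T\notin\mathcal T(Y)$.*

**Proposition 3.4.** *For fixed $r$, a feasible $G$ with at most $N$ rows, all in $E$, and with $\ell(G)\le(1+\varepsilon)L$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

### 3.3 Finite Discriminators Certify Optimality

The multipliers of the two kinds of constraints in (4) become the positive and negative neurons of a discriminator.

**Lemma 3.5.** *There is a ReLU discriminator $D^*$ with at most $N$ neurons and output weights $v^*$ such that*
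$$D^*(g)\le\|g\|\quad\forall g\in\mathbb R^{d_r},\qquad\sum_iD^*(x_i)-\beta\|v^*\|_1\ge L.$$

## 4 Generator Parameterization and Rounding

Sahiner et al. realize the optimal output by weights of minimum norm, which is where their rank restriction enters. The objective depends only on $G$, so any realization is equally optimal. We use the following variant of finite-sample interpolation (cf. Zhang et al., 2017).

**Lemma 4.1.** *In polynomial time one can compute $W_1$ such that the columns of $(ZW_1)_+$ form a basis of $\mathcal S$. If $Z$ is generic, then $\mathcal S=\mathbb R^{n_f}$.*

The Frobenius penalty favors rows of equal length. We therefore round a solution of (4) to short rows, and restore exact feasibility by mixing in a multiple of the data.

**Lemma 4.2.** *Let $G^0$ be feasible, with at most $N$ rows $g_j\in E$. Let $\omega_j\ge\|g_j\|$ be positive, and put $L'=\sum_j\omega_j$. If $n_f>\Delta$, there is a feasible $G$ with $n_f$ rows, each of norm at most $L'/(n_f-\Delta)$. For fixed $r$ it can be found in expected polynomial time, and deterministically if $r\le3$.*

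## 5 Examples

Take $d_r=1$ and put $L_\pm=\big(\sum_i(\pm x_i)_+-\beta\big)_+$. Feasibility constrains the positive and negative entries of $G$ separately, so $L=L_++L_-$. Suppose that $L_\pm>0$ and $n_f\ge2$. In the setting of Theorem 2.1(b),
$$p^*=\min_{k\in[n_f-1]}\Big(\frac{L_+^2}{k}+\frac{L_-^2}{n_f-k}\Big),\qquad d^*=\frac{L^2}{n_f}.$$
A saddle point exists exactly when $n_fL_+/L$ is an integer.

For $X=(-1,1)^\top$ and $\beta<1$, this happens exactly when $n_f$ is even. For $X=(2,-1-\sqrt2)^\top$ and $\beta=1$, it never happens, however wide the networks are. With the penalty $\ell(G)$, both datasets have saddle points for every $n_f\ge2$.

## 6 Conclusions

Two-layer WGANs with ReLU discriminators are governed by one finite convex program. Under the Frobenius penalty, the remaining non-convexity comes from having a finite number of generated samples. In dimension three we have determined its computational cost up to constants.

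For fixed $r>3$, our factor is still $1+O(n_r/n_f)$ when $2\Delta\le n_f\le n_r^2$. For larger $n_f$ it is $1+\operatorname{poly}(n_r)/n_f$, and we do not know the best power of $n_r$. The algorithms use the ellipsoid method, and we make no claim of practical efficiency.

# Appendix

## A Main Results

### A.1 Proof of Theorem 2.1

By Lemma 4.1, the generator can output any $G\in\mathbb R^{n_f\times d_r}$, with $W_2$ found by solving a linear system. By Lemmas 3.1 and 3.2, there is a feasible $G^*$ with at most $N$ rows, all in $E$, and $\ell(G^*)=L$.

**(a)** Pad $G^*$ with zero rows. Then (2) and Lemma 3.1 give $p^*=L$. By Lemma 3.5,
$$\sup_DF(G^*,D)=L\le\inf_GF(G,D^*),$$
so $(G^*,D^*)$ is a saddle point. The algorithm is Proposition 3.4.

**(b)** Fix $D$ and put $\alpha=\max_{\|g\|\le1}D(g)\ge0$. Positive homogeneity gives $\inf_g(\|g\|^2-D(g))=-\alpha^2/4$. Feasibility of $G^*$ gives
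$$\sum_iD(x_i)-\beta\|v\|_1\le\sum_jD(g_j^*)\le\alpha L.$$
Hence $\inf_GF(G,D)\le\alpha L-n_f\alpha^2/4\le L^2/n_f$. By Lemma 3.5, the discriminator $(2L/n_f)D^*$ attains this bound.

When finite, $p^*$ is attained by compactness. So a saddle point exists exactly when $p^*=L^2/n_f$. Every feasible $G$ with $n_f$ rows satisfies
$$\|G\|_F^2\ge\ell(G)^2/n_f\ge L^2/n_f, \tag{6}$$
with equality throughout exactly when all rows have norm $L/n_f$.

**(c)** The lower bound is (6). If $L=0$, take $G=0$. Otherwise apply Lemma 4.2 to the nonzero rows of $G^*$ with $\omega_j=\|g_j^*\|$.

For the algorithm, assume $\varepsilon\le1$. Use instead the output of Proposition 3.4 at accuracy $\varepsilon/10$, with rational $\omega_j\le(1+\varepsilon/10)\|g_j\|$. Then $L'^2\le(1+\varepsilon)L^2$. ∎

### A.2 Proof of Theorem 2.2

We use the following gap theorem (Chlebík & Chlebíková, 2006). For some $\varepsilon_0>0$, given a cubic graph on $\nu$ vertices and an integer $k\le\nu$, it is NP-hard to distinguish $\tau\le k$ from $\tau\ge k+\varepsilon_0\nu$, where $\tau$ is the vertex cover number. We may assume that $\nu$ is large.

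Below, $n_f\ge\nu$. We write $O^*(x)$ for a quantity bounded in absolute value by $x$ times a fixed polynomial in $n_f$. These polynomials do not depend on a parameter $M$, which we take to be a sufficiently large fixed power of $n_f$. We write $\hat a=a/\|a\|$.

**Construction.** Let the graph be $([\nu],\mathcal E)$, and set $I=[\nu]\cup\mathcal E$ and $I_0=I\cup\{0\}$. For each vertex $v$, put
$$t_v=\frac{2\nu v^2+v}{100\nu^3}\in(0,0.03].$$
For $v\ne w$, the sum $t_v+t_w$ determines $v+w$ and $v^2+w^2$, and hence $\{v,w\}$. For vertices $v$ and edges $vw$, define
$$a_v=(t_v,-1,-t_v^2),\qquad a_{vw}=(1,0,-t_v-t_w),\qquad a_0=e_3,$$
$$M_v=M^2,\qquad M_{vw}=M,\qquad M_0=M^3.$$
The rows of $X$ are $M_ia_i\pm e_3$ for $i\in I$, together with $2M_0a_0$. Thus $n_r=5\nu+1$. The rows of $Z$ are $(1,j)$ for $j\in[n_f]$.

The $a_i$ are pairwise non-parallel, and the sines of their angles are at least $1/\operatorname{poly}(\nu)$. For $v\ne w$, let
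$$u^{vw}=(t_v+t_w,\ t_vt_w,\ 1),\qquad\text{so that }\|u^{vw}\|<1.01.$$
This vector is orthogonal to $a_v$ and $a_w$, and to $a_{vw}$ if $vw$ is an edge. For any other $i\in I_0$, the product $a_i^\top u^{vw}$ is $-(t_i-t_v)(t_i-t_w)$, a difference of distinct pair sums, or $1$. Therefore
$$|a_i^\top u^{vw}|\ge(100\nu^3)^{-2}\qquad\text{for }i\notin\{v,w,vw\}. \tag{7}$$
Set $n_0=n_f-|I|-k-2$, which is positive when $n_f\ge n_r$.

**A small cover gives a cheap generator.** Let $V'$ be a vertex cover of size $k$. Form $G$ from:

- both rows $M_ia_i\pm e_3$, for $i\in V'$;
- the single row $2M_ia_i$, for $i\in I\setminus V'$;
- the two rows $\pm e_3$;
- $n_0$ copies of $2M_0a_0/n_0$.

There are $n_f$ rows. The identity $(x+y)_++(x-y)_+-2x_+=(|y|-|x|)_+$ gives
$$h_X(u)-h_G(u)=\sum_{i\in I\setminus V'}\big(|u_3|-M_i|a_i^\top u|\big)_+-|u_3|.$$

We claim that at most two terms of the sum are nonzero. Otherwise, after scaling to $u_3=1$, three indices in $I\setminus V'$ satisfy $|a_i^\top u|<1/M$. At most one is an edge, since distinct pair sums differ by at least $1/(100\nu^3)$. So two are vertices $v,w$, which forces $\|u-u^{vw}\|=O^*(1/M)$. By (7), the third is the edge $vw$. This is impossible because $V'$ is a cover.

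Hence $|h_X(u)-h_G(u)|\le|u_3|$, so $G$ is feasible and
$$p^*\le\frac{4M^6}{n_0}\big(1+O^*(M^{-2})\big). \tag{8}$$

**Every feasible generator encodes a cover.** Let $G$ be feasible with $n_f$ rows. For a matrix $A$, put $H_A(u)=h_A(u)+h_A(-u)=\|Au\|_1$. Then
$$|H_G(u)-H_X(u)|\le2\|u\|,\qquad H_X(u)=2M_0|u_3|+2\sum_{i\in I}\max\big(M_i|a_i^\top u|,|u_3|\big). \tag{9}$$
With $H_0(u)=2\sum_{i\in I_0}M_i|a_i^\top u|$, it follows that $H_G-H_0=O^*(1)$ for $\|u\|\le2$. From now on we use only $H_G$ and the row norms, so we may flip the signs of rows.

We need one observation. Suppose $n$ unit vectors each make an angle of sine at least $\omega>0$ with $g\ne0$. Then some unit $u\perp g$ has inner product at least $\omega/n$ in absolute value with each of them. Indeed, on the unit circle of $g^\perp$ these inner products are sinusoids of amplitude at least $\omega$, with at most $2n$ zeros in total. Take the midpoint of the largest gap between zeros, and use $\sin(\pi/2n)\ge1/n$.

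*Step 1: every row lies within $O^*(1)$ of a line $\mathbb Ra_i$.* Let $g$ be a row on none of these lines, and let $\omega=\min_i\sin\angle(g,a_i)$. Choose $u$ by the observation and put $\eta=\omega/|I_0|$. The function $H_0$ is affine on the segment with endpoints $u\pm\eta\hat g$. On the other hand,
$$H_G(u+\eta\hat g)+H_G(u-\eta\hat g)-2H_G(u)\ge2\eta\|g\|,$$
because the other rows contribute convex functions. Thus $\omega\|g\|=O^*(1)$, as claimed.

*Step 2: the long rows near each line have nearly the correct sum.* By the observation and (7), there is $\zeta=1/\operatorname{poly}(\nu)\le1$ such that:

- for each $i\in I_0$, some unit $b_i\perp a_i$ has $|\hat a_j^\top b_i|\ge\zeta$ for all $j\ne i$;
- $|\hat a_j^\top u^{vw}|\ge\zeta$ whenever $j\notin\{v,w,vw\}$.

By Step 1, every row whose norm exceeds a suitable threshold $O^*(1)$ satisfies $\|\hat g-\hat a_i\|\le\zeta/10$ for some $i$, after a sign flip. Assign each such row to one such *class* $i$. The unassigned rows have total norm $O^*(1)$.

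Let class $i$ have $k_i$ rows, and write their sum as $2(M_ia_i+\delta_i)$. If $\|u\|\le2$ and $|\hat a_i^\top u|\ge\zeta/4$, then $g^\top u$ has the sign of $a_i^\top u$ for all rows $g$ of class $i$. The class then contributes
$$2M_i|a_i^\top u|+2\operatorname{sign}(a_i^\top u)\,\delta_i^\top u \tag{10}$$
to $H_G(u)$.

Formula (10) applies to every class on the two balls of radius $\zeta/4$ centered at $b_i\pm(\zeta/2)\hat a_i$. So the linear functions with gradients
$$\pm\delta_i+\sum_{j\ne i}\operatorname{sign}(a_j^\top b_i)\,\delta_j$$
are $O^*(1)$ on the respective balls. Both gradients therefore have norm $O^*(1)$. Subtracting gives $\|\delta_i\|=O^*(1)$. In particular, $k_i\ge1$ for all $i\in I_0$.

*Step 3: no edge $e=vw$ has $k_v=k_w=k_e=1$.* Suppose one does. Consider the disc
$$U=\{u:u_3=1,\ \|u-u^{vw}\|\le M^{-1/2}\}.$$
On $U$, formula (10) applies with a constant sign to every class other than $v,w,e$. Those classes, taken with their terms in $H_X$, and the unassigned rows contribute an $O^*(1)$-Lipschitz function to $H_X-H_G$.

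For $i\in\{v,w,e\}$, put $\xi_i=M_ia_i^\top u$ and $s_i=\delta_i^\top u^{vw}=O^*(1)$. On $U$ we obtain
$$\tfrac12(H_X-H_G)=\text{const}+\psi+O^*(M^{-1/2}),\qquad\psi=\sum_{i\in\{v,w,e\}}\big[\max(|\xi_i|,1)-|\xi_i+s_i|\big].$$

The point with $u_3=1$, $\xi_v=-s_v$ and $\xi_w=-s_w$ lies within $O^*(M^{-2})$ of $u^{vw}$. There $\xi_e=O^*(M^{-1})$, so
$$\psi\ge3-|s_e|-O^*(M^{-1}).$$

Next take the four points $u^{vw}+\frac12M^{-1/2}(\epsilon_1,\epsilon_2,0)$ with $\epsilon_1,\epsilon_2\in\{\pm1\}$. There $|\xi_i|\ge1+|s_i|$ for all three indices. The sign of $\xi_e$ is $\epsilon_1$, and the signs of $\xi_v,\xi_w$ are $-\epsilon_2$. Thus
$$\psi=-\epsilon_1s_e+\epsilon_2(s_v+s_w),$$
which is at most $-|s_e|$ at one of the four points.

So $\frac12(H_X-H_G)$ varies by at least $3-O^*(M^{-1/2})$ on $U$. But by (9), its absolute value on $U$ is at most $1.1$. This is a contradiction.

**The gap.** By Step 3, the set $\{i\in I:k_i\ge2\}$ meets $\{v,w,vw\}$ for every edge $vw$. Replacing each edge in this set by an endpoint gives a vertex cover. Hence
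$$1\le k_0\le n_f-|I|-\tau. \tag{11}$$
Cauchy–Schwarz on class $0$ gives
$$\|G\|_F^2\ge\frac{4M^6}{k_0}\big(1-O^*(M^{-3})\big).$$
If $\tau\ge k+\varepsilon_0\nu$, then $k_0\le n_0+2-\varepsilon_0\nu$. This lower bound then exceeds the bound (8) by a factor of at least
$$1+\frac{\varepsilon_0\nu-2}{n_f}-O^*(M^{-2})>1+\frac{\varepsilon_0}{10}\cdot\frac{n_r}{n_f}.$$
This proves the first claim with $c=\varepsilon_0/10$.

For the second claim, take $n_f=|I|+k+3$, so that $n_0=1$. If $\tau\le k$, we have constructed a feasible $G$. If $\tau\ge k+\varepsilon_0\nu$, then (11) rules one out. ∎

### A.3 Proof of Theorem 2.3

**(a)** Since $\mathcal S$ contains a nonzero nonnegative vector, $\pi\ne0$. Put $\mu=X^\top\mathbf 1$. If $\|\mu\|\le\beta$, take $G=0$.

Otherwise, the columns of $G$ lie in $\mathcal S$, so (2) gives
$$\|G\|_F\|\pi\|\ge\|G^\top\pi\|=\|G^\top\mathbf 1\|\ge\|\mu\|-\beta.$$
The matrix $G=(1-\beta/\|\mu\|)\,\pi\mu^\top/\|\pi\|^2$ satisfies the constraint in (2) and attains equality. Lemma 4.1 realizes it with $\rho$ neurons.

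**(b)** The constraint in (2) is the spectral norm bound $\|X^\top X-G^\top G\|_2\le\beta$. By Weyl's inequality, the $i$th eigenvalue of $G^\top G$ is at least $\lambda_i-\beta$ for $i\le k$. This gives the lower bound on $p^*$, and also $k\le\operatorname{rank}G\le\min(m_g,\rho)$.

Conversely, use Lemma 4.1 to choose $k$ neurons for which $\Phi=(ZW_1)_+$ has rank $k$. Let $V$ hold the top $k$ orthonormal eigenvectors of $X^\top X$, and set
$$W_2=(\Phi^\top\Phi)^{-1/2}\operatorname{diag}\big(\sqrt{\lambda_i-\beta}\big)V^\top.$$
Then $G^\top G=V\operatorname{diag}(\lambda_i-\beta)V^\top$. This is the thresholded solution of Sahiner et al. It satisfies the constraint and attains the bound. ∎

## B ReLU Discriminator Duality

### B.1 Proof of Lemma 3.1

Any $\Gamma$ satisfying the constraints of (4) satisfies (3), because $A_s\Gamma\in\operatorname{zon}(\Gamma)$.

Conversely, let $G$ be feasible, and project its rows onto $E$. By (3), there are $t_{sj}\in[0,1]$ with $\|q_s-\sum_jt_{sj}g_j\|\le\beta$. Define
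$$\pi_j(T)=\prod_{s\in T}t_{sj}\prod_{s\notin T}(1-t_{sj}),\qquad\gamma_T=\sum_j\pi_j(T)\,g_j.$$
Then $\sum_T\pi_j(T)=1$ and $\sum_{T\ni s}\pi_j(T)=t_{sj}$.

The first identity shows that $\Gamma$ arises from $G$ by splitting and merging. Hence $\operatorname{zon}(\Gamma)\subseteq\operatorname{zon}(G)\subseteq K$ and $\ell(\Gamma)\le\ell(G)$. The second gives $A_s\Gamma=\sum_jt_{sj}g_j$. So $\Gamma$ satisfies the constraints of (4).

For $G=X$, each vertex $q_s$ is a subset sum of the rows, so we may take $t_{sj}\in\{0,1\}$ with zero error. This yields $\Gamma^X$. The constraint set of (4) is therefore nonempty and compact, and the minimum is attained. ∎

### B.2 Proof of Lemma 3.2

Discard zero rows. If none remain, there is nothing to prove. Let $q_s'$ be the point of $\operatorname{zon}(G)$ nearest to $q_s$. By Carathéodory's theorem, it is a convex combination of at most $r+1$ vertices. Each of these vertices equals $\sum_{j:g_j^\top u>0}g_j$ for some $u\in E$ orthogonal to no row.

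Over all $s$, we obtain at most $(r+1)P$ vectors $u$. Their hyperplanes cut $E$ into at most $N$ open cells, and every row lies in one of them. Merge the rows in each cell to form $G'$.

Each chosen vertex is a subset sum of the rows of $G'$. Thus $q_s'\in\operatorname{zon}(G')\subseteq\operatorname{zon}(G)$, and (3) holds. The construction uses only cell enumeration, convex quadratic programming, and basic solutions of linear programs. ∎

### B.3 Proof of Lemma 3.3

For an optimizer $\Gamma$ of (4),
$$\mathcal L(\Gamma,Y)=L+\sum_s\big[y_s^\top(q_s-A_s\Gamma)-\beta\|y_s\|\big]\le L.$$

Now take any $\Gamma\in\Omega$. For each $T$, choose a cell whose closure contains $\gamma_T$, and let $T'$ be its pattern. Then
$$y_{T'}^\top\gamma_T=h_Y(\gamma_T)\ge y_T^\top\gamma_T.$$
Move each $\gamma_T$ to the index $T'$, merging rows that receive the same index. The result lies in $\Omega$, and $\mathcal L$ has not increased. ∎

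### B.4 Proof of Proposition 3.4

We use two facts from Grötschel et al. (1988). In both, "polynomial" refers to the dimension and the encoding lengths of the parameters.

- **(E1)** (Theorem 4.3.13.) Suppose a convex body is given by a membership oracle with explicit inner and outer balls, and a convex function by an evaluation oracle. Then the function can be weakly minimized over the body to tolerance $\delta$ in oracle-polynomial time. For a Lipschitz function, reducing the tolerance and shrinking the output toward the inner center gives an exactly feasible $\delta$-minimizer.
- **(E2)** (Theorem 3.2.1 and its proof.) Given a box and $\varrho>0$, the central-cut ellipsoid method makes polynomially many queries, each a rational point of polynomial size. Suppose each query is answered by a closed half-space with the query on its boundary. Then the part of the box lying in all these half-spaces has smaller volume than a cube of side $\varrho$.

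If $\max_s\|q_s\|\le\beta$, return $G=0$. Otherwise $L\ge\max_s\|q_s\|-\beta$, which has a computable positive rational lower bound of polynomial size. It therefore suffices to achieve $\ell(G)\le L+5\delta$ for a given rational $\delta\in(0,1]$.

Choose an integer $\Xi\ge\ell(X)+\beta+4$ of polynomial size, and put
$$\eta=\delta/\Xi,\qquad R=\lceil\Xi/(\eta\beta)\rceil,\qquad Q=[-R,R]^{P\times d_r}.$$

**Step 1: one cut.** Given a rational $Y^k\in Q$, list $\mathcal T(Y^k)$ and restrict $\Omega$ to these rows. As coordinates on $E$, use a rational orthogonal basis with lengths in $[1/2,1]$.

The restricted body has polynomial dimension. It contains every $\Gamma$ on these rows with $\ell(\Gamma)\le\beta$, and its members have rows of norm at most $\Xi$. Membership can be tested in polynomial time by Section 1.2. So (E1) and Lemma 3.3 give a rational $\Gamma^k\in\Omega$ with $\mathcal L(\Gamma^k,Y^k)\le L+\delta$.

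Choose a rational $c_k\in[\ell(\Gamma^k),\ell(\Gamma^k)+\delta]$. Choose rational vectors $b_s^k$ with $\|b_s^k\|\le\beta$ and $\sum_s(y_s^k)^\top b_s^k\ge\beta\sum_s\|y_s^k\|-\delta$. Define
$$e_s^k=q_s-A_s\Gamma^k-b_s^k,\qquad f_k(Y)=c_k+\sum_sy_s^\top e_s^k.$$
Then $f_k(Y^k)\le L+3\delta$. Since $\|e_s^k\|\le2\Xi$, the function $f_k$ is Lipschitz in the entrywise maximum norm with constant $\Lambda=2\Xi Pd_r$.

**Step 2: polynomially many cuts suffice.** Run (E2) on $Q$ with $\varrho=\delta/\Lambda$. Answer a query outside $Q$ by a half-space containing $Q$. Answer a query $Y^k\in Q$ by $\{Y:f_k(Y)\ge f_k(Y^k)\}$, stopping if $f_k$ is constant. We claim that
$$\max_{Y\in Q}\min_kf_k(Y)\le L+4\delta. \tag{12}$$

This is clear if we stopped early. Otherwise, suppose $\bar Y\in Q$ violates it, and take a cube of side $\varrho$ in $Q$ containing $\bar Y$. On this cube, $f_k\ge L+3\delta\ge f_k(Y^k)$ for every $k$. The cube therefore survives all cuts, contradicting (E2).

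**Step 3: primal recovery.** By (12) and linear programming duality, we can compute a probability vector $\alpha$ with
$$\sum_k\alpha_kc_k+R\sum_s\Big\|\sum_k\alpha_ke_s^k\Big\|_1\le L+4\delta\le\Xi.$$
Then $\bar\Gamma=\sum_k\alpha_k\Gamma^k$ lies in $\Omega$ and satisfies
$$\ell(\bar\Gamma)\le L+4\delta,\qquad\|q_s-A_s\bar\Gamma\|\le\beta+\Xi/R\le(1+\eta)\beta.$$
Hence $(1-\eta)\bar\Gamma+\eta\Gamma^X$ satisfies the constraints of (4) exactly and has cost at most $L+5\delta$. It has polynomially many nonzero rows, and Lemma 3.2 reduces their number to at most $N$. ∎

### B.5 Proof of Lemma 3.5

**Positive neurons.** The point $\Gamma^X\in\Omega$ satisfies the norm constraints of (4) strictly. By Slater's theorem, there are $\alpha_s\ge0$ with
$$L=\min_{\Gamma\in\Omega}\Big[\ell(\Gamma)+\sum_s\alpha_s\big(\|q_s-A_s\Gamma\|-\beta\big)\Big].$$
Write $\alpha_s\|q_s-A_s\Gamma\|$ as the maximum of $y_s^\top(q_s-A_s\Gamma)$ over $y_s\in E$ with $\|y_s\|\le\alpha_s$. The minimax theorem on these compact convex sets gives $Y$ with $\min_{\Gamma\in\Omega}\mathcal L(\Gamma,Y)\ge L$.

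**Negative neurons.** Restrict $\Gamma$ to the rows in $\mathcal T=\mathcal T(Y)$. The constraint $\Gamma\in\Omega$ reads
$$\varphi(\Gamma):=\max_{u\in E,\ \|u\|=1}\big(h_\Gamma(u)-h_X(u)\big)\le\beta,$$
and $\Gamma=0$ satisfies it strictly. So the KKT conditions hold at a minimizer of $\mathcal L(\cdot,Y)$.

The function $\varphi$ is the maximum of a jointly continuous family of convex functions over a compact index set. Its subdifferential is therefore the convex hull of the subdifferentials of the active functions (Hiriart-Urruty & Lemaréchal, 2001, Theorem D.4.4.2). By Carathéodory's theorem, the KKT conditions involve at most $r|\mathcal T|+1$ active unit vectors $u_k$, with multipliers $\mu_k\ge0$. Consequently, for all $\Gamma\in E^{\mathcal T}$,
$$L\le\mathcal L(\Gamma,Y)+\sum_k\mu_k\big(h_\Gamma(u_k)-h_X(u_k)-\beta\big).$$

Let $W$ have rows $w_k=\mu_ku_k$. The inequality becomes
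$$L\le\sum_s\big(y_s^\top q_s-\beta\|y_s\|\big)-\sum_k\big(h_X(w_k)+\beta\|w_k\|\big)+\sum_{T\in\mathcal T}\big(\|\gamma_T\|-y_T^\top\gamma_T+h_W(\gamma_T)\big). \tag{13}$$
Each term of the last sum is positively homogeneous and, by (13), bounded below. Each is therefore nonnegative.

On $E$ we have $h_Y(g)=\max_{T\in\mathcal T}y_T^\top g$. So $D^*=h_Y-h_W$ satisfies $D^*(g)\le\|g\|$ on $E$. All its neurons lie in $E$, so the bound extends to $\mathbb R^{d_r}$ by projection.

Normalizing the nonzero neurons gives $\|v^*\|_1=\sum_s\|y_s\|+\sum_k\|w_k\|$. Now take $\Gamma=0$ in (13) and use $y_s^\top q_s\le h_X(y_s)$. This yields $\sum_iD^*(x_i)-\beta\|v^*\|_1\ge L$.

For $r\ge2$, the width is at most $P+2rP^{r-1}+1\le N$. For $r=1$, combining neurons with the same direction leaves at most $2=N$ and does not increase $\|v^*\|_1$. ∎

## C Generator Parameterization and Rounding

### C.1 Proof of Lemma 4.1

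Partition the nonzero rows of $Z$ into classes $J$ of parallel rows, writing $z_j=\alpha_ja_J$ for $j\in J$. Let $\chi_J\in\mathbb R^{n_f}$ have entries $|\alpha_j|$ on $J$ and zero elsewhere. Then
$$2(Zw)_+=Zw+\sum_J|a_J^\top w|\,\chi_J.$$
So $\mathcal S$ lies in the span of the columns of $Z$ and the vectors $\chi_J$. We express each of these using explicit neurons.

First, $Ze_i=(Ze_i)_+-(-Ze_i)_+$.

Next, fix $J$ and let $w(t)$ be the projection of $(1,t,\dots,t^{d_f-1})$ onto $a_J^\perp$. For $J'\ne J$, the polynomial $a_{J'}^\top w(t)$ is nonzero and has degree below $d_f$. Some integer $t\in[0,n_fd_f]$ is thus a root of none of these polynomials. Scale $w(t)$ to a vector $w$ with $|a_{J'}^\top w|\ge|a_{J'}^\top a_J|$ for all $J'\ne J$. Then
$$(Z(w+a_J))_++(Z(w-a_J))_+-2(Zw)_+=\|a_J\|^2\chi_J.$$

These neurons, at most $2d_f+3n_f$ in total, span $\mathcal S$, and Gaussian elimination selects a basis. For generic $Z$ the classes are singletons, so the $\chi_J$ span $\mathbb R^{n_f}$. ∎

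### C.2 Proof of Lemma 4.2

For a standard Gaussian $u$ in $E$ and a matrix $A$ with rows in $E$, we have $\mathbb E\,h_A(u)=\ell(A)/\sqrt{2\pi}$ and $\mathbb E\|u\|\le\sqrt r$. Feasibility of $G^0$ therefore gives
$$\ell(X)\le L'+3\sqrt r\,\beta. \tag{14}$$

Put $\lambda=L'/(n_f-\Delta)$ and $t=\min(1,\kappa\lambda/\beta)$. Order the rows of $G^0$. Let $\theta$ be the step function equal to $g_j/\omega_j$ on consecutive segments of lengths $(1-t)\omega_j$. Then
$$\|\theta\|\le1,\qquad\int(u^\top\theta)_+=(1-t)h_{G^0}(u).$$

Cut the domain of $\theta$ into $\lceil(1-t)L'/\lambda\rceil$ intervals $I$ of length at most $\lambda$. Call an interval *mixed* if its interior meets two segments. At most $m=\min(N,n_f)$ intervals are mixed. Below we construct a matrix $H$ with one row for each $I$, of norm at most $|I|$, such that
$$\sup_{\|u\|\le1}\big|h_H(u)-(1-t)h_{G^0}(u)\big|\le\kappa\lambda. \tag{15}$$

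**From $H$ to $G$.** Append to $H$ each nonzero $tx_i$, split into $\lceil t\|x_i\|/\lambda\rceil$ equal rows. Call the result $G$, so that $h_G=h_H+th_X$.

If $t=1$, then $H$ is empty and $h_G=h_X$. If $t<1$, then on the unit ball
$$|h_G-h_X|\le\kappa\lambda+(1-t)\beta=\beta.$$
So $G$ is feasible, and its rows have norm at most $\lambda$. By (14) and $t\beta\le\kappa\lambda$, their number is at most
$$\frac{(1-t)L'+t\,\ell(X)}{\lambda}+n_r+1\le\frac{L'}{\lambda}+3\sqrt r\,\kappa+n_r+1\le n_f.$$
Pad with zero rows. It remains to construct $H$.

**The case $r>3$.** Use any ordering. Take the rows $\phi_I=|I|\,\theta(\tau_I)$, with $\tau_I$ uniform in $I$ and independent. Then $\mathbb E\,h_H=(1-t)h_{G^0}$, and only mixed intervals contribute randomness.

Let $\epsilon_I$ be independent uniform signs. Symmetrization and the contraction inequality for the 1-Lipschitz map $x\mapsto x_+$ each cost a factor of two (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). So the expected left side of (15) is at most
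$$2\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_{I\text{ mixed}}\epsilon_I(u^\top\phi_I)_+\Big|\le4\,\mathbb E\Big\|\sum_{I\text{ mixed}}\epsilon_I\phi_I\Big\|\le4\lambda\sqrt m.$$
By Markov's inequality, (15) holds with probability at least $1/2$. We repeat until the resulting $G$ passes the feasibility test (3).

**The case $r\le3$.** Take coordinates in a rational orthogonal basis of $E$ with lengths in $[1/2,1]$, padded to three coordinates. For real input, any such real basis will do. Project the rows of $G^0$ radially onto the boundary of $[-1,1]^3$, placing zero rows arbitrarily.

Form a tree whose root has the six faces as children, and subdivide each face dyadically to depth $J=\lceil\log_2N\rceil$. Assign each row to one deepest square containing its projection, and order the rows depth-first. Take the rows of $H$ to be $\int_I\theta$.

For $\|u\|\le1$, the error of an interval satisfies
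$$0\le\int_I(u^\top\theta)_+-\Big(\int_Iu^\top\theta\Big)_+\le\int_I|u^\top\theta|.$$
It vanishes unless $u^\top\theta$ takes both signs on $I$.

Charge each mixed interval to the lowest common ancestor of its rows. An interval charged to an internal node contains a transition between two of that node's children in its interior. So each internal node is charged at most five times, and the root contributes at most $5\lambda$.

An interval charged to a square of depth $j$ has nonzero error only if the zero plane of the functional $u$ meets that square. In that case $|u^\top\theta|=O(2^{-j})$ on the interval, so its error is $O(\lambda2^{-j})$. A plane through the origin meets each face in at most a segment, and hence meets $O(2^j)$ squares of depth $j$.

Each depth $j<J$ therefore contributes $O(\lambda)$. The intervals charged to leaves number at most $N$ and contribute $O(\lambda N2^{-J})=O(\lambda)$. The total is $O(\lambda J)$, which gives (15) when $C$ is large enough. ∎
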